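# A SHORT PROOF FOR THE SPECTRAL DECONVOLUTION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Carrasco and Florens (2011) estimate a density observed with additive error by Tikhonov regularization of a compact convolution operator. Their main result has two parts: a convergence rate under a source condition, and pointwise asymptotic normality. This note proves the rate in full, under their assumptions, from one scalar inequality. The normality statements turn out to be false as printed. A corrected version, which requires a bounded kernel and weight and one condition on the variance, follows from a uniform bound on the summands. Neither proof relies on a result from regularization theory.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon,$$

where $X$ and $\varepsilon$ are independent with densities $f$ and $g$. Only $g$ is known. The density of $Y$ is

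$$h(y)=\int g(y-x)f(x)\,dx=(Tf)(y).$$

Carrasco and Florens (2011), hereafter CF, choose weighted spaces in which $T$ is compact and invert it with a Tikhonov penalty $\alpha$. Their main result concerns the mean integrated square error (MISE) of the resulting estimator $\hat f$ (their Propositions 1 and 2) and its limit law at a point (their Propositions 5 and 6).

The first part says that a source condition of order $\beta$ gives the rate $n^{-b/(b+2)}$, where $b=\min(\beta,2)$. Proposition 1 below proves this, together with the refinement under CF's Assumption 4′. The same inequality bounds the variance and the bias, so the separate bias theorem that CF cite is not needed.

The second part cannot be proved as printed, because it fails for a uniform error. Proposition 2 replaces it. When the kernel and weight are bounded, one condition on the variance gives both the limit law and the consistency of the sample variance. CF's series of third and fourth moments disappear. Suppose also that $T$ is injective and that $h$, multiplied by the weight, is bounded away from zero where the weight is positive. Then the variance condition holds at almost every point as soon as $\alpha\to0$ and $\liminf n\alpha^2>0$.

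Much of the technique has precedents. The rate argument condenses the standard one in Engl, Hanke, and Neubauer (1996), Bissantz, Hohage, Munk, and Ruymgaart (2007), and Carrasco, Florens, and Renault (2007). I know of no shorter version, but the gain over those treatments is modest, and the larger simplification is in the limit law. Pointwise normality of spectral estimators is studied by Bissantz and Holzmann (2013). Babii (2020) bounds the Tikhonov resolvent by a multiple of $\alpha^{-3/2}$ in the supremum norm, which is a coarser form of (A.3) below.

The closest argument is that of Tuo and Zou (2024) for kernel ridge regression in Sobolev spaces. They express bias and variance through an auxiliary noiseless problem and check Lindeberg's condition by comparing two norms of its residual. They also observe that the bias at a fixed target can be negligible. The proof here has the same outline, but it needs no Sobolev embedding and no decay rate for the eigenvalues.

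Section 2 describes the method, and Section 3 states the main results. Section 4 discusses errors whose characteristic function has zeros. Section 5 concludes. Proofs are in Appendix A and counterexamples in Appendix B.

## 2. METHOD

### 2.1. Intuition and Overview

The estimator is an average of solutions of one linear equation, (2.3) below. Taking coordinates in that equation gives the MISE, which is then bounded using

$$(\alpha+\mu)^2\ \ge\ \max(\alpha,\mu)^2\ \ge\ \alpha^{2-t}\mu^{t},\qquad 0\le t\le2. \tag{2.1}$$

Evaluating the equation at a point bounds each summand uniformly. Once that bound is small relative to the standard deviation of the sum, Lindeberg's condition is automatic.

### 2.2. Estimator

Let $\pi_X,\pi_Y\ge0$ be weights and $S=\{\pi_X>0\}$. As in CF's Example 2, functions in $L^2_{\pi_X}$ live on $S$, and integrals in $x$ are over $S$. The notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ serves for both $L^2_{\pi_X}$ and $L^2_{\pi_Y}$.

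**Assumption 1.** The density $f$ vanishes outside $S$ and belongs to $L^2_{\pi_X}$.

**Assumption 2.** $\iint g(y-x)^2\,\pi_Y(y)/\pi_X(x)\,dx\,dy<\infty$.

Assumption 2 says that $T:L^2_{\pi_X}\to L^2_{\pi_Y}$ is Hilbert–Schmidt. Hence $T^*T$ has an orthonormal eigenbasis $(\varphi_j)$, with eigenvalues $\mu_j=\lambda_j^2$ and $\sum_j\mu_j<\infty$. Set $\psi_j=T\varphi_j/\lambda_j$, or $\psi_j=0$ if $\lambda_j=0$, and write

$$f_j=\langle f,\varphi_j\rangle,\qquad v_j=\operatorname{var}[\pi_Y(Y)\psi_j(Y)].$$

**Assumption 3.** $T$ is injective.

**Assumption 4.** $\sup_j v_j<\infty$.

These are CF's Assumptions 1 to 4 without their 1(a), which is not needed. Define

$$k_x(y)=\frac{g(y-x)}{\pi_X(x)},\qquad \kappa_y(x)=\pi_Y(y)k_x(y).$$

CF write $\pi_{Y|X}(y|x)$ for $\kappa_y(x)$. By Assumption 2, $\kappa_Y\in L^2_{\pi_X}$ almost surely. Moreover,

$$(T^*\psi)(x)=\langle k_x,\psi\rangle,\qquad \langle\kappa_y,\phi\rangle=\pi_Y(y)(T\phi)(y). \tag{2.2}$$

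For $\alpha=\alpha_n>0$, the estimator is

$$\hat f=\frac1n\sum_{i=1}^nZ_i,\qquad\text{where}\quad \alpha Z_i+T^*TZ_i=\kappa_{Y_i}. \tag{2.3}$$

**Example (Uniform error).** Let $g=\pi_X=\pi_Y=1_{[0,1]}$. Then $(T\phi)(y)=\int_0^y\phi$ and $(T^*\psi)(x)=\int_x^1\psi$. With $\omega_j=(j+\frac12)\pi$ for $j\ge0$,

$$\lambda_j=1/\omega_j,\qquad \varphi_j(x)=\sqrt2\cos(\omega_jx),\qquad \psi_j(y)=\sqrt2\sin(\omega_jy).$$

CF's Assumptions 1 to 4 hold for every bounded density $f$ on $[0,1]$.¹

## 3. ASYMPTOTIC PROPERTIES

### 3.1. Rate of the MISE

Put

$$V_\gamma=\sum_j\mu_j^{1-\gamma}v_j,\qquad B_\beta=\sum_j f_j^2/\mu_j^{\beta}.$$

CF's source condition (3.2) is $B_\beta<\infty$, and their Assumption 4′ gives $V_\gamma<\infty$. Assumptions 2 and 4 imply $V_0<\infty$.

**PROPOSITION 1.** *Under Assumptions 1 to 3, for all $n$, all $\alpha>0$, and all $b,\gamma\in[0,2]$,*

$$\mathrm E\|\hat f-f\|^2=\sum_j\frac{\mu_jv_j/n+\alpha^2f_j^2}{(\alpha+\mu_j)^2}\ \le\ \frac{V_\gamma}{n\alpha^{2-\gamma}}+B_b\,\alpha^b. \tag{3.1}$$

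*(a) If Assumption 4 holds, $\alpha_n\to0$, and $n\alpha_n^2\to\infty$, the MISE tends to zero.*

*(b) Suppose that $V_\gamma<\infty$ and that $B_\beta<\infty$ for some $\beta>0$. Let $b=\min(\beta,2)$ and $\alpha_n=dn^{-1/(b+2-\gamma)}$ with $d>0$. Then the MISE is $O(n^{-b/(b+2-\gamma)})$. Under Assumption 4, this applies with $\gamma=0$.*

### 3.2. Asymptotic Normality

**Assumption B.** There is a constant $M$ with $\pi_Y(y)\le M$ and $\kappa_y(x)\le M$ for all $y$ and all $x\in S$.

This holds when $\pi_X=1_S$ and both $g$ and $\pi_Y$ are bounded. It also holds for the Gaussian weights of CF's Example 1.

Fix $x\in S$. Under Assumption B we have $k_x\in L^2_{\pi_Y}$, so (2.2) and (2.3) define $Z_i(x)$.² Let $\sigma_n^2$ be its variance, and let $s_n^2$ be the sample variance of $Z_1(x),\dots,Z_n(x)$. Let $u=u_n$ solve

$$\alpha u+TT^*u=k_x. \tag{3.2}$$

**PROPOSITION 2.** *Suppose that Assumptions 1, 2, and B hold, that $\alpha_n\to0$, and that*

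$$\frac{n\alpha_n^2\sigma_n^2}{1+\|u_n\|}\to\infty. \tag{3.3}$$

*A sufficient condition for (3.3) is $n\alpha_n^3\sigma_n^2\to\infty$. Then*

$$\frac{\sqrt n\,(\hat f(x)-\mathrm E\hat f(x))}{\sigma_n}\xrightarrow{L}\mathcal N(0,1),\qquad \frac{s_n}{\sigma_n}\xrightarrow{P}1.$$

*If also $\mathrm E\hat f(x)-f(x)=o(\sigma_n/\sqrt n)$, then*

$$\frac{\sqrt n\,(\hat f(x)-f(x))}{s_n}\xrightarrow{L}\mathcal N(0,1). \tag{3.4}$$

The next result verifies the conditions on both the variance and the bias.

**COROLLARY 1.** *Suppose that Assumptions 1 to 3 and B hold and that $\pi_Yh\ge c>0$ on $\{\pi_Y>0\}$. Then, for almost every $x\in S$:*

*(a) Condition (3.3) holds whenever $\alpha_n\to0$ and $\liminf n\alpha_n^2>0$.*

*(b) If $B_1<\infty$ and $\alpha_n=dn^{-1/2}$ with $d>0$, then (3.4) holds.*

For instance, the corollary covers a normal error and a square integrable $f$, with $\pi_X=1$ and $\pi_Y=\frac12 1_{[-1,1]}$. There $h$ is continuous and positive, and $T$ is injective because $g*\phi$ is analytic and the characteristic function of $g$ has no zeros.

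### 3.3. Comparison with the Original Conditions

Let $q_j=\lambda_j/(\alpha+\mu_j)$, and let $U_j$ be $\pi_Y(Y)\psi_j(Y)$ minus its mean. CF's Assumptions 5, 6, and 7 require, respectively, that

$$\frac{\sum_jq_j^3\,\mathrm EU_j^3\,|\varphi_j(x)|^3}{\sqrt n},\qquad \frac{\sum_jq_j^4\,\mathrm EU_j^4\,\varphi_j(x)^4}{n},\qquad \frac{n\alpha^2\sum_jf_j^2\varphi_j(x)^2/(\alpha+\mu_j)^2}{\sum_jq_j^2v_j\varphi_j(x)^2} \tag{3.5}$$

tend to zero. Their proof treats $\sigma_n$ as bounded away from zero and discards the cross-products in the third moment. These steps are not justified.

**Example continued.** Appendix B gives a density $f$ vanishing on $[0,\frac12]$ such that, at every $x\in(0,\frac12)$:

(i) For $\alpha_n=n^{-2/9}$, CF's Assumption 5 holds, even with $\mathrm E|U_j|^3$ in place of $\mathrm EU_j^3$. Yet the standardized estimator tends to zero in probability. This refutes their Proposition 5.

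(ii) For $\alpha_n=n^{-4/13}$, their Assumptions 5 to 7 hold as printed. Yet the statistic in (3.4) is never negative. This refutes their Proposition 6.

I neither prove nor refute the variant of their Proposition 6 with absolute third moments.

Proposition 2 does recover the intended conclusion in regular cases. Read CF's Assumption 5 with absolute moments, and suppose that for each $n$ some index $j$ has $\mu_j\asymp\alpha_n$ and $|\varphi_j(x)|^3\mathrm E|U_j|^3\ge c>0$. That term alone forces $n\alpha_n^3\to\infty$. If $\sigma_n$ is indeed bounded away from zero, (3.3) follows.

## 4. CASE WITH ISOLATED ZEROS

The equality in (3.1) does not use injectivity. If Assumption 3 is dropped from Proposition 1(a), the same proof shows that $\hat f$ converges to the projection of $f$ on the orthogonal complement of the null space of $T$. To recover $f$ itself, CF add a constraint.

**Assumption 3′.** The real zeros of the characteristic function of $\varepsilon$ are isolated, and $\pi_Y(Y)>0$ almost surely.

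The second clause is implicit in CF's identification proof. Let

$$\mathcal D^-=\Big\{\phi\in L^2_{\pi_X}:\ \phi\ge0,\ \textstyle\int\phi\le1\Big\},$$

and let $\mathcal C\subset\mathcal D^-$ be a convex set containing $f$, such as the set of densities. Given $\hat h$ with $\|\hat h-h\|\le\delta$, let $\tilde f$ minimize $\|T\phi-\hat h\|^2+\alpha\|\phi\|^2$ over $\mathcal C$. A minimizer exists when $\mathcal C$ is closed.

**PROPOSITION 3.** *Let Assumptions 1 and 2 hold.*

*(a) For $0\le b\le1$, we have $\|\tilde f-f\|\le\delta/\sqrt\alpha+(B_b\alpha^b)^{1/2}$. If $b>0$, a term of $B_b$ with $\mu_j=0$ counts as zero when $f_j=0$ and as infinite otherwise.*

*(b) Under Assumption 3′, $f$ is the only solution of $T\phi=h$ in $\mathcal D^-$. Moreover, $\|\tilde f-f\|\to0$ whenever $\alpha\to0$ and $\delta^2/\alpha\to0$.*

The identification argument is CF's, who attribute the result to Devroye (1989). The variational argument is classical; see Neubauer (1988) and Engl et al. (1996, Sect. 5.4). Taking $\alpha=\delta^{2/(b+1)}$ in (a) gives CF's Proposition 10 for $\beta\le1$.

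**Example continued.** For $f(x)=\frac\pi2\cos(\pi x/2)$, every $B_\beta$ is finite. With $\hat h=h$ and $\mathcal C$ the set of densities, Appendix B shows that $\|\tilde f-f\|^2\asymp\alpha^{3/2}$. CF's Proposition 10 asserts $O(\alpha^{\min(\beta,2)})$, so it fails for $\beta>3/2$. I do not settle the range $1<\beta\le3/2$.

## 5. CONCLUSION

The rate theorem of CF follows at full strength from Parseval's identity and (2.1). Their normality statements need different hypotheses. Under Assumption B and condition (3.3), a single bound on the summands gives the limit law and justifies the sample variance.

## NOTES

1. CF write $\mu_0=1$ for the largest eigenvalue. Multiplying $\pi_Y$ by a constant arranges this and only rescales $\alpha$.

2. By (A.1), $Z_i(x)=\pi_Y(Y_i)u(Y_i)$. Expanding $u$ in the $\psi_j$ gives CF's series (3.6) whenever $k_x$ lies in the closure of the range of $T$. This is so for almost every $x$, and for every $x$ in the Example.

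## REFERENCES

Babii, A. (2020) Honest confidence sets in nonparametric IV regression and other ill-posed models. *Econometric Theory* 36, 658–706.

Billingsley, P. (1995) *Probability and Measure*, 3rd ed. Wiley.

Bissantz, N., T. Hohage, A. Munk, & F. Ruymgaart (2007) Convergence rates of general regularization methods for statistical inverse problems and applications. *SIAM Journal on Numerical Analysis* 45, 2610–2636.

Bissantz, N. & H. Holzmann (2013) Asymptotics for spectral regularization estimators in statistical inverse problems. *Computational Statistics* 28, 435–453.

Carrasco, M. & J.P. Florens (2011) A spectral method for deconvolving a density. *Econometric Theory* 27, 546–581.

Carrasco, M., J.P. Florens, & E. Renault (2007) Linear inverse problems in structural econometrics: Estimation based on spectral decomposition and regularization. In *Handbook of Econometrics*, vol. 6, pp. 5633–5751. Elsevier.

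Devroye, L. (1989) Consistent deconvolution in density estimation. *Canadian Journal of Statistics* 17, 235–239.

Engl, H.W., M. Hanke, & A. Neubauer (1996) *Regularization of Inverse Problems*. Kluwer Academic.

Neubauer, A. (1988) Tikhonov-regularization of ill-posed linear operator equations on closed convex sets. *Journal of Approximation Theory* 53, 304–320.

Tuo, R. & L. Zou (2024) Asymptotic Theory for Linear Functionals of Kernel Ridge Regression. arXiv:2403.04248.

## APPENDIX A: Proofs

**Proof of Proposition 1.** Pair (2.3) with $\varphi_j$ and use (2.2):

$$(\alpha+\mu_j)\langle Z_i,\varphi_j\rangle=\lambda_j\pi_Y(Y_i)\psi_j(Y_i).$$

The right side has mean $\lambda_j\langle Tf,\psi_j\rangle=\mu_jf_j$ and variance $\mu_jv_j$. So $(\alpha+\mu_j)\langle\hat f-f,\varphi_j\rangle$ has mean $-\alpha f_j$ and variance $\mu_jv_j/n$. Parseval's identity gives the equality in (3.1). The inequality is (2.1), with $t=\gamma$ for the first term and $t=b$ for the second.

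For (a), the first term sums to at most $V_0/(n\alpha^2)$, and the sum of the second tends to zero by dominated convergence. For (b), $B_b<\infty$ because the $\mu_j$ are bounded. Substitute $\alpha_n$ in (3.1). ∎

**Proof of Proposition 2.** Since $g$ integrates to one, Assumption B gives $\|\kappa_y\|\le M$ and $\|k_x\|^2\le M/\pi_X(x)$. By (2.3), (3.2), and (2.2),

$$\langle\kappa_{Y_i},T^*u\rangle=\langle TZ_i,\alpha u+TT^*u\rangle=\langle TZ_i,k_x\rangle=(T^*TZ_i)(x).$$

Evaluating (2.3) at $x$ therefore gives

$$\alpha Z_i(x)=\kappa_{Y_i}(x)-\langle\kappa_{Y_i},T^*u\rangle=\alpha\,\pi_Y(Y_i)u(Y_i), \tag{A.1}$$

where the last equality uses (2.2) and (3.2) again. Pairing (3.2) with $u$ gives

$$\alpha\|u\|^2+\|T^*u\|^2\le\|k_x\|\,\|u\|. \tag{A.2}$$

Hence, for a constant $C$ independent of $n$,

$$Z_i(x)^2\le\frac{M^2(1+\|T^*u\|)^2}{\alpha^2}\le\frac{C(1+\|u\|)}{\alpha^2}\quad\text{almost surely}. \tag{A.3}$$

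Also $\|u\|\le\|k_x\|/\alpha$ by (A.2), so $n\alpha^3\sigma_n^2\to\infty$ implies (3.3).

Let $W_i=(Z_i(x)-\mathrm EZ_i(x))/\sigma_n$. By (A.3) and (3.3), $|W_i|\le\eta_n\sqrt n$ for constants $\eta_n\to0$. Lindeberg's theorem (Billingsley, 1995, Thm. 27.2) states that, for rows of i.i.d. variables with mean zero and variance one, $n^{-1/2}\sum_iW_i\xrightarrow{L}\mathcal N(0,1)$ provided $\mathrm E[W_1^2;\,|W_1|>t\sqrt n]\to0$ for every $t>0$. Here that expectation is eventually zero.

Finally, $s_n^2/\sigma_n^2=n^{-1}\sum_iW_i^2-\bar W^2$. This tends to one in probability, because

$$\operatorname{var}\Big(\frac1n\sum_iW_i^2\Big)\le\frac{\mathrm EW_1^4}{n}\le\eta_n^2,\qquad \mathrm E\bar W^2=\frac1n.$$

Slutsky's lemma then gives (3.4). ∎

**Proof of Corollary 1.** First, $\sum_j\varphi_j(x)^2=\infty$ for almost every $x\in S$. Otherwise $\sum_j\int_A\varphi_j^2\pi_X$ would be finite for some $A\subset S$ of positive measure. But this sum is the trace of the projection $\phi\mapsto1_A\phi$, which has infinite rank.

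For almost every $x$, (3.2) gives $\langle u,\psi_j\rangle=q_j\varphi_j(x)$. By Bessel's inequality and monotone convergence,

$$\liminf_{\alpha\to0}\|u\|^2\ge\sum_j\varphi_j(x)^2/\mu_j=\infty.$$

By (A.1), $\mathrm EZ_1(x)^2\ge c\|u\|^2$ and $\mathrm EZ_1(x)=\langle T^*u,f\rangle$. By (A.2), $\|T^*u\|=o(\|u\|)$. Thus $\sigma_n^2\ge c\|u\|^2/2$ for large $n$, and (a) follows.

For (b), write $f=T^*w$ with $w=\sum_j(f_j/\lambda_j)\psi_j$, which lies in the closure of the range of $T$. For almost every $x$,

$$f(x)-\mathrm E\hat f(x)=\langle k_x-TT^*u,w\rangle=\alpha\langle u,w\rangle.$$

For every $\phi$, we have $|\langle u,w\rangle|\le\|u\|\,\|w-T\phi\|+\|T^*u\|\,\|\phi\|$. Since $\|w-T\phi\|$ can be made arbitrarily small, $\langle u,w\rangle=o(\|u\|)$. The bias is therefore $o(\alpha\sigma_n)=o(\sigma_n/\sqrt n)$. ∎

**Proof of Proposition 3.** Put $e=\tilde f-f$ and

$$N^2=\|Te\|^2+\alpha\|e\|^2=\sum_j(\alpha+\mu_j)\langle e,\varphi_j\rangle^2.$$

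At $\tilde f$, the derivative of the criterion in the direction $f-\tilde f$ is nonnegative. This gives

$$N^2\le\langle\hat h-h,Te\rangle-\alpha\langle f,e\rangle\le\delta N-\alpha\langle f,e\rangle. \tag{A.4}$$

By the Cauchy–Schwarz inequality and (2.1) with $t=2b$,

$$N\le\delta+\alpha\Big(\sum_j\frac{f_j^2}{\alpha+\mu_j}\Big)^{1/2}\le\delta+(B_b\alpha^{1+b})^{1/2}.$$

Since $\|e\|\le N/\sqrt\alpha$, part (a) follows.

For (b), let $\phi\in\mathcal D^-$ solve $T\phi=h$. Then $g*\phi=h$ almost everywhere on $\{\pi_Y>0\}$, a set on which $h$ has mass one. As $g*\phi$ is nonnegative with mass at most one, $g*\phi=g*f$ almost everywhere. The Fourier transforms of $\phi$ and $f$ thus agree off a set of isolated points. By continuity they agree everywhere, so $\phi=f$.

The case $b=0$ gives $N\le\delta+\sqrt\alpha\|f\|$. Hence $e$ is bounded, $Te\to0$, and $\delta N/\alpha\to0$. The set $\mathcal D^-$ is convex and, by Fatou's lemma, closed, so it is weakly closed. Every weak cluster point of $\tilde f$ therefore solves $T\phi=h$ in $\mathcal D^-$ and equals $f$. Now (A.4) gives $\|e\|^2\le\delta N/\alpha-\langle f,e\rangle\to0$. ∎

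## APPENDIX B: Counterexamples

Both constructions use the Example of Section 2.2, with $\tau=\sqrt\alpha$.

**Asymptotic Normality.** Let $f(t)$ be proportional to $(t-\frac12)_+^8(1-t)$ on $[0,1]$, and fix $x\in(0,\frac12)$. Since $f'(0)=f(1)=0$, we have $f=T^*T(-f'')$, so $B_2<\infty$. Also $h(y)\asymp(y-\frac12)_+^9$ on $[0,1]$.

Here $k_x=1_{[x,1]}$ on $[0,1]$. Integrating twice verifies that the solution of (3.2) is given by

$$\alpha\cosh(1/\tau)\,u(y)=\begin{cases}-\sinh(y/\tau)\sinh((1-x)/\tau),&y<x,\\ \cosh(x/\tau)\cosh((1-y)/\tau),&y>x.\end{cases}$$

As $Y\ge\frac12$, the variable $Z_1(x)$ is a positive constant times a variable $\zeta\asymp e^{-(Y-1/2)/\tau}1\{Y\le1\}$. Integration against $h$ gives $\mathrm E\zeta\asymp\mathrm E\zeta^2\asymp\tau^{10}$, and hence $\operatorname{var}\zeta\asymp\tau^{10}$.

The $U_j$ and $\varphi_j$ are uniformly bounded, and $q_j=\omega_j/(1+\tau^2\omega_j^2)$. Comparison with integrals gives

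$$\sum_jq_j^p\asymp\tau^{-p-1}\quad(p=2,3,4),\qquad \sum_jq_j^3/\omega_j\asymp\tau^{-3}.$$

(i) Take $\tau=n^{-1/9}$. With absolute moments, the first expression in (3.5) is $O(n^{-1/2}\tau^{-4})=O(n^{-1/18})$. However,

$$\mathrm E\left|\frac{\sqrt n\,(\hat f(x)-\mathrm E\hat f(x))}{\sigma_n}\right|\le\frac{2\sqrt n\,\mathrm E\zeta}{\sqrt{\operatorname{var}\zeta}}\asymp(n\tau^{10})^{1/2}\to0.$$

(ii) Take $\tau=n^{-2/13}$. Use $4\sin^3\theta=3\sin\theta-\sin3\theta$ and integrate by parts. This shows that $\int_0^1\psi_jh$ and $\int_0^1\psi_j^3h$ are $O(1/\omega_j)$, while $\int_0^1\psi_j^2h\to\int_0^1h>0$. Hence $\mathrm EU_j^3=O(1/\omega_j)$, and $v_j$ has a positive limit. Moreover,

$$\varphi_j(x)^2+\varphi_{j+1}(x)^2\ge2(1-\cos\pi x)>0,$$

so $\sum_jq_j^2v_j\varphi_j(x)^2\asymp\tau^{-3}$. The three expressions in (3.5) are thus $O(n^{-1/2}\tau^{-3})$, $O(n^{-1}\tau^{-5})$, and $O(n\tau^7)$, and all tend to zero. But $f(x)=0$ and $\hat f(x)\ge0$, so (3.4) fails.

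**Estimation under Constraint.** Let $f(x)=\frac\pi2\cos(\pi x/2)$, so that $T^*Tf=\mu_0f$, and let $\hat h=h$. The function

$$p(x)=\frac{\cosh(x/\tau)}{\tau\sinh(1/\tau)}$$

is a density on $[0,1]$. Direct integration shows that $\alpha p+T^*Tp$ equals the constant $\tau\coth(1/\tau)$. Consider the density

$$\tilde f=\frac{\mu_0f+\alpha p}{\mu_0+\alpha}.$$

Then $\alpha\tilde f+T^*T\tilde f-T^*h$ is constant, and so is orthogonal to every difference of densities. By strict convexity, $\tilde f$ is the constrained minimizer. Since $\|p\|^2\sim1/(2\tau)$,

$$\|\tilde f-f\|^2=\frac{\alpha^2\|p-f\|^2}{(\mu_0+\alpha)^2}\asymp\alpha^{3/2}.$$
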